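\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm, mathrsfs}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\Hh}{\mathcal{H}^1}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\intr}{\operatorname{int}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Phase transitions in the average distance problem]{Phase transitions in the average distance problem and the inequivalence of its constrained and penalized forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The average distance problem asks for a compact, connected $\Sigma\subseteq\R^d$ of length at most $\ell$ which minimizes $\int \mathrm{dist}(y,\Sigma)^p\,d\mu$. In the soft-penalty version, a multiple of the length is added to the cost instead. It has been an open question when solutions of the first problem also solve the second. For $p=1$ and every $d\ge2$, we prove that the two problems are generically inequivalent: for a Baire generic positive continuous density on a convex body, infinitely many intervals of lengths are missed by every soft-penalty problem. Such an interval also exists for the uniform measure on certain convex bodies arbitrarily close to a ball. For all $p\geq1$ and all densities bounded above and below on a convex body, we also prove that the topology of a minimizer is stable under perturbation of the measure and the length. Thus the number of endpoints can only change by a jump between coexisting minimizers. For $p=1$ and a generic positive continuous density in the plane, this happens infinitely often.
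\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Fix $d\ge2$ and $p\ge1$, and let $\mu$ be a nonzero, finite, compactly supported measure on $\R^d$. For $\ell\geq0$, let $\mathcal S_\ell$ be the family of nonempty, compact, connected $\Sigma\subseteq\R^d$ with $\Hh(\Sigma)\le\ell$. The \textit{(hard-constraint) average distance problem} of Buttazzo, Oudet, and Stepanov \cite{BOS} is
\begin{equation}\label{eq:hard}
j(\ell):=\min_{\Sigma\in\mathcal S_\ell}\J(\Sigma),\qquad \J(\Sigma):=\int \mathrm{dist}(y,\Sigma)^p\,d\mu(y).
\end{equation}
We write $\M(\mu,\ell)$ for its set of solutions, which we call \textit{minimizers}. The \textit{soft-penalty problem} with parameter $\Lambda>0$ is to minimize
\begin{equation}\label{eq:soft}
\J(\Sigma)+\Lambda\Hh(\Sigma)
\end{equation}
over all compact, connected sets. This paper concerns how minimizers change as $\ell$ and $\mu$ vary, and what this implies for the relation between \eqref{eq:hard} and \eqref{eq:soft}.

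\subsection{Motivation and history}

The topology of an individual minimizer is now well understood. Buttazzo and Stepanov \cite{BS} showed that planar minimizers are finite trees with triple junctions, under regularity assumptions on $\mu$. In higher dimensions, Paolini and Stepanov \cite{PS} excluded loops, and Stepanov \cite{St} reduced the rest of the description to finding a point of $\Sigma$ onto which positive mass projects. O'Brien, Kobayashi, and Kim \cite{OKK} found such a point for $p=2$ and $p>\frac12(3+\sqrt5)$. O'Brien \cite{OB} then did so for $p=1$ and $p\ge2$, assuming $\mu(B_\epsilon(x))=o(\epsilon)$ at each $x$.

Less is known about the family of all minimizers, and we consider three questions about it. The first is whether \eqref{eq:hard} and \eqref{eq:soft} are the same problem. A solution of \eqref{eq:soft} solves \eqref{eq:hard} for its own length. The converse is raised in Lemenant's survey \cite[Remark 22]{Le} and recorded as open in \cite[Section 3.3]{OB}. The counterexamples given there have $\mu$ supported on $\Sigma$, so that $j(\ell)=0$. A positive answer for reasonable densities would allow the theory of the more tractable problem \eqref{eq:soft} to be transferred to \eqref{eq:hard}.

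The second question is whether approximating $\mu$, for instance by a sample, recovers the correct tree. Lu and Slep\v cev \cite{LS} showed, for \eqref{eq:soft} with $p=1$, that the topology can only simplify in the limit. This leaves open the possibility that the approximate minimizers carry short spurious branches.

The third question is how branches appear as $\ell$ grows. Let $n(\ell)$ and $N(\ell)$ be the least and greatest numbers of endpoints of a member of $\M(\mu,\ell)$. O'Brien \cite[Section 4.4]{OB} asks whether $n(\ell)=N(\ell)$ for all $\ell$. Minimizers can have corners even for smooth densities \cite{Sl}, so one might expect a corner to sharpen to $120^\circ$ and then grow a branch continuously. We will see that this never happens for positive densities.

\subsection{Main results and outline}

Let $\Omega\subseteq\R^d$ be a convex body, that is, a compact convex set with nonempty interior. Our standing hypothesis is
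\begin{equation}\label{H}\tag{H}
\mu=f\,dy\ \text{ on }\Omega,\qquad \mu(\R^d\setminus\Omega)=0,\qquad 0<\inf_\Omega f\le\sup_\Omega f<\infty .
\end{equation}
In Section \ref{sec:multiplier} we collect the first-order theory of minimizers. In Section \ref{sec:stability} we answer the second and third questions.

\begin{theorem}[Topological stability]\label{thm:stability}
Let $p\geq1$ and let $\mu$ satisfy \eqref{H}. Let $\mu_k$ be arbitrary finite measures, supported in a fixed ball and converging weakly to $\mu$, and let $\ell_k\to\ell>0$. Suppose that $\Sigma_k\in\M(\mu_k,\ell_k)$ converge to $\Sigma$ in the Hausdorff distance. Then for all large $k$ there are homeomorphisms $\Sigma\to\Sigma_k$, and these can be chosen to converge uniformly to the identity.
\end{theorem}

In particular, let $\mu$ be a probability measure satisfying \eqref{H}, and fix $\ell>0$. Almost surely, every minimizer for the empirical measure of a large enough independent sample is homeomorphic to a minimizer for $\mu$.

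\begin{theorem}[Branches appear by jumps]\label{thm:jumps}
Let $p\geq1$ and assume \eqref{H}. If two minimizers with budgets $0<\ell_1\le\ell_2$ have different numbers of endpoints, then $n(\ell)<N(\ell)$ for some $\ell\in[\ell_1,\ell_2]$. Moreover, $n(\ell)=N(\ell)$ holds for all $\ell>0$ if and only if every minimizer of positive budget is an arc.
\end{theorem}

We then turn to the first question. Call $\ell>0$ \textit{hidden} if no member of $\M(\mu,\ell)$ minimizes \eqref{eq:soft} for any $\Lambda>0$. Let $X$ be the space of positive continuous densities on $\Omega$, with the uniform norm. A property is \textit{generic} if it holds on a dense $G_\delta$ subset of $X$. The next two results are proved in Section \ref{sec:hidden}.

\begin{theorem}[Generic uniqueness]\label{thm:unique}
Let $p\ge1$. For generic $f\in X$, the minimizer is unique for all but countably many $\ell>0$, and each exceptional $\ell$ lies in an open interval of hidden lengths.
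\end{theorem}

\begin{theorem}[Inequivalence for uniform measures]\label{thm:uniform}
Let $p=1$ and $d\ge2$. There are smooth, centrally symmetric convex bodies, arbitrarily close to the unit ball, whose uniform measure has an open interval of hidden lengths.
\end{theorem}

Our main theorem, proved in Section \ref{sec:generic}, says that inequivalence is typical.

\begin{theorem}[Generic inequivalence]\label{thm:main}
Let $p=1$ and $d\ge2$, and let $\Omega$ be any convex body.
\begin{enumerate}
\item The densities with an interval of hidden lengths form an open dense subset of $X$. For generic $f\in X$, the hidden lengths form an unbounded open set with infinitely many components.
\item If $d=2$, then for generic $f\in X$ we have $n(\ell)<N(\ell)$ for an unbounded set of $\ell$, and
\[
\limsup_{\ell\to\infty}\frac{\log n(\ell)}{\log\ell}\ge2 .
\]
\end{enumerate}
\end{theorem}

Genericity here refers to the uniform norm. We do not decide whether hidden lengths exist for the uniform measure on the disc or the square.

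\subsection{Notation}

For compact nonempty $\Sigma$, write $u=u_\Sigma=\mathrm{dist}(\cdot,\Sigma)$ and fix a Borel closest-point projection $\pi$ onto $\Sigma$. It is unique Lebesgue almost everywhere. As in \cite{OB}, put
\[
\Delta(y)=p\,|y-\pi(y)|^{p-2}(y-\pi(y)),\qquad \Delta=0\text{ on }\Sigma .
\]
The vector measure $\pi_\#(\Delta\mu)$ is the barycentre field of \cite{OKK, OB} multiplied by $\pi_\#\mu$. The \textit{cell} of $x\in\Sigma$ is $V_x=\{y: |y-x|=u(y)\}$. The \textit{multiplier} of $\Sigma\in\M(\mu,\ell)$, for $\ell>0$, is
\[
\lambda=\lambda_\Sigma:=\frac1\ell\int\pi\cdot\Delta\,d\mu ,
\]
so that $\ell\lambda$ is the scaling constant of \cite{OB}. The letters $c,C$ denote positive constants which may change from line to line.

\section{The multiplier of a minimizer}\label{sec:multiplier}

This section shows that $\lambda$ is the first-order price of length, and derives the structure of minimizers from this fact. The conclusions are known in closely related settings \cite{BS, PS, BMS, LS, OKK, OB}. We give proofs because we need an explicit error term, all $p\ge1$, and estimates that survive weak approximation of $\mu$.

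\subsection{Preliminary results}

Let $\Sigma$ be a compact connected set of finite length. We use three known facts.

First, with $\omega_k$ the volume of the unit ball of $\R^k$,
\begin{equation}\label{eq:tube}
|\{u_\Sigma\le t\}|\le\omega_{d-1}t^{d-1}\Hh(\Sigma)+\omega_dt^d ;
\end{equation}
see \cite{MT} or \cite[Lemma 2.1]{BCT}.

Second, suppose $\Sigma$ is not a point and $x$ is a \textit{noncut point}, meaning that $\Sigma\setminus\{x\}$ is connected. Then $x$ has connected, relatively open neighbourhoods $B$ of arbitrarily small diameter with $\Sigma\setminus B$ connected \cite[Lemma 6.1]{BS}.

Third, a continuum with finitely many noncut points is a finite tree \cite[Theorem 9.28]{Na}. Its noncut points are then its endpoints.

\begin{lemma}[Compactness]\label{lem:compact}
Let $\mu_k\to\mu$ weakly, with supports in a fixed ball, let $\ell_k\to\ell\ge0$, and let $\Sigma_k\in\M(\mu_k,\ell_k)$. Then the minimum values converge, $(\Sigma_k)$ is precompact, and its limits belong to $\M(\mu,\ell)$. If $\mu$ satisfies \eqref{H}, $\ell>0$, and $\Sigma_k\to\Sigma$, then $\mu_k(\Sigma_k)\to0$ and $\lambda_{\Sigma_k}\to\lambda_\Sigma$.
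\end{lemma}

\begin{proof}
The $\Sigma_k$ have bounded cost and diameter, so they lie in a fixed ball. The first assertions follow from the theorems of Blaschke and Go\l\k{a}b, since for $\ell>0$ a competitor in $\mathcal S_\ell$ can be dilated into $\mathcal S_{\ell_k}$.

Any weak limit of $(\mathrm{id},\pi_k)_\#\mu_k$ has first marginal $\mu$ and is carried by the pairs $(y,\sigma)$ with $\sigma$ a closest point of $\Sigma$ to $y$. Under \eqref{H} it must be $(\mathrm{id},\pi)_\#\mu$, which gives no mass to the diagonal. This implies both remaining assertions, because $\sigma\cdot p|y-\sigma|^{p-2}(y-\sigma)$ is locally bounded and is continuous off the diagonal.
\end{proof}

\subsection{A variation inequality}

For a vector or scalar function $w$, set
\[
\Rem(w)=\int\frac{|w|^2}{|w|+u}\,d\mu ,
\]
with $0/0=0$. The integrand increases with $|w|$. For a constant $\epsilon\to0^+$ we have $\Rem(\epsilon)=\epsilon\mu(\Sigma)+o(\epsilon)$. Under \eqref{H}, \eqref{eq:tube} gives $\mu\{u\le t\}\le Ct$, and hence
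\begin{equation}\label{eq:log}
\Rem(\epsilon)=O(\epsilon^2\log(1/\epsilon)).
\end{equation}
If $w$ is bounded and $\pi+w$ takes values in a set $\Sigma'$, then
\begin{equation}\label{eq:taylor}
\J(\Sigma')\le\J(\Sigma)-\int w\cdot\Delta\,d\mu+C\Rem(w).
\end{equation}
Indeed, where $|w|\le u/2$ we apply Taylor's theorem to $|z|^p$, whose Hessian is $O(1/|z|)$ on bounded sets. Elsewhere we use that $|z|^p$ is locally Lipschitz.

\begin{lemma}[Variation inequality]\label{lem:var}
Let $\mu$ be arbitrary, $\ell>0$, and $\Sigma\in\M(\mu,\ell)$. Suppose that $|a|\le\ell/2$, $\Sigma'\in\mathcal S_{\ell+a}$, $|w|\le1$, and $\pi+w$ takes values in $\Sigma'$. Then
\begin{equation}\label{eq:var}
\int w\cdot\Delta\,d\mu\le\lambda a+C\Rem(w)+C\Rem(a).
\end{equation}
If $\Sigma$ is not a point, then each noncut point $x$ satisfies
\begin{equation}\label{eq:noncut}
\Big|\int_{\pi^{-1}(x)}\Delta\,d\mu\Big|\ge\lambda-C\mu(\Sigma).
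\end{equation}
The constants are uniform when $\Sigma$ and the support of $\mu$ stay in a fixed ball and $\ell$ stays in a compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
The set $\frac{\ell}{\ell+a}\Sigma'$ belongs to $\mathcal S_\ell$. It contains the values of $\pi+w'$, where $w'=w-\frac a\ell\pi+O(a^2+|w|^2)$. Applying \eqref{eq:taylor} to $w'$ and using minimality gives \eqref{eq:var}.

For \eqref{eq:noncut}, take a neighbourhood $B$ of $x$ as above, with diameter $\epsilon$, and a point $b$ of its relative boundary. Since $\Hh(B)\ge\epsilon$, we may use \eqref{eq:var} with $\Sigma'=\Sigma\setminus B$, $a=-\epsilon$, and $w=(b-\pi)1_{\pi^{-1}(B)}$. Divide by $\epsilon$ and let $\epsilon\to0$, noting that $\mu(\pi^{-1}(B\setminus\{x\}))\to0$.
\end{proof}

\subsection{Balance of forces}

A \textit{branch} at $x\in\Sigma$ is a component of $\Sigma\setminus\{x\}$.

\begin{proposition}[Structure of a minimizer]\label{prop:structure}
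Assume \eqref{H}, and let $\Sigma\in\M(\mu,\ell)$ with $\ell>0$.
\begin{enumerate}
\item We have $\int\Delta\,d\mu=0$, $\lambda>0$, and $\Hh(\Sigma)=\ell$. In particular, $\lambda$ does not depend on the choice of origin.
\item $\Sigma$ is a finite tree. Each branch $B$ at a point $x$ has a unit tangent $\tau_B$ at $x$, pointing into $B$, and
\begin{equation}\label{eq:force}
\lambda\tau_B=\int_{\pi^{-1}(B)}\Delta\,d\mu .
\end{equation}
\item Distinct branches at $x$ satisfy $\tau_B\cdot\tau_{B'}\le-\frac12$. There are at most three, and if there are three their tangents sum to zero.
\item $\pi(y)\in\intr\Omega$ for $\mu$-a.e. $y$, and $\Sigma\subseteq\Omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Applying \eqref{eq:var} to translations gives $\int\Delta\,d\mu=0$. For the positivity of $\lambda$ we follow the strategy of \cite{DF, OKK}. Suppose $\lambda\le0$. Applying \eqref{eq:var} to $(\mathrm{id}\pm\epsilon\xi)(\Sigma)$ for Lipschitz $\xi$ shows that $\pi_\#(\Delta\mu)=0$.

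For small $\eta$, cut $\Sigma$ into at most $C/\eta$ Borel pieces of diameter at most $\eta$. The numbers $\eta+\mu(A)$, with $A$ ranging over the preimages of the pieces, have bounded sum. So for one such $A$ and some $v\in\{\pm e_1,\dots,\pm e_d\}$,
\[
\int_A(\Delta\cdot v)_+\,d\mu\ge c(\eta+\mu(A)).
\]
Take $x$ in the corresponding piece, put $\epsilon=\eta^{4/3}$, and attach the segment $[x,x+\epsilon v]$ to $\Sigma$. Let $w=x-\pi+\epsilon v1_{\{\Delta\cdot v>0\}}$ on $A$, and $w=0$ elsewhere. Since $\pi_\#(\Delta\mu)=0$, we get $\int w\cdot\Delta\,d\mu\ge c\eta^{4/3}(\eta+\mu(A))$. On the other hand, splitting the integral at $|y-x|=\eta^{1/2}$ gives
\[
\Rem(w)\le4\eta^2\int_A\frac{d\mu(y)}{|y-x|}\le C\eta^{3/2}(\eta+\mu(A)).
\]
Also $\Rem(\epsilon)=o(\eta^{7/3})$. This contradicts \eqref{eq:var}, so $\lambda>0$. If $\Hh(\Sigma)<\ell$, then \eqref{eq:var} fails for $w=0$ and small $a<0$.

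(2) By \eqref{eq:noncut} there are finitely many noncut points, so $\Sigma$ is a finite tree. Let $\gamma:[0,L]\to\Sigma$ parametrize by arclength an arc with no branching point in its interior. Let $T_s$ be the branch at $\gamma(s)$ containing $\gamma(L)$, and put $F(s)=\int_{\pi^{-1}(T_s)}\Delta\,d\mu$. For bounded measurable $b:[0,L]\to\R^d$, set $\xi(\sigma)=\int_0^Lb(s)1_{T_s}(\sigma)\,ds$. The set $(\mathrm{id}+\epsilon\xi)(\Sigma)$ has length at most $\ell+\epsilon\int b\cdot\gamma'+O(\epsilon^2)$. So \eqref{eq:var} gives $\int b\cdot F\le\lambda\int b\cdot\gamma'$ for all $b$, that is, $\lambda\gamma'=F$ a.e. The function $F$ is right-continuous with left limits. Hence $\gamma$ has unit one-sided derivatives everywhere, and \eqref{eq:force} holds.

(3) Translate $B\cup B'$ by $\epsilon v$, where $|v|=1$, and insert $[x,x+\epsilon v]$. By \eqref{eq:var} and \eqref{eq:force}, $(\tau_B+\tau_{B'})\cdot v\le1$. This gives the angle bound. With $m$ branches we obtain $|\sum\tau_B|^2\le m-\binom m2$, which gives the rest.

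(4) Let $Q$ be the projection onto the convex set $\Omega_\epsilon=\{y:B_\epsilon(y)\subseteq\Omega\}$. Then $Q(\Sigma)\in\mathcal S_\ell$. Replacing $\Sigma$ by $Q(\Sigma)$ increases $u$ by at most $C\epsilon$ on $\Omega\setminus\Omega_\epsilon$, at a total cost $o(\epsilon)$. For $y\in\Omega_\epsilon$ we have
\[
|y-Q\sigma|^2\le|y-\sigma|^2-2\,\mathrm{dist}(y,\partial\Omega_\epsilon)\,|\sigma-Q\sigma| ,
\]
and $|\sigma-Q\sigma|\ge\epsilon$ when $\sigma\notin\intr\Omega$. If positive mass projected outside $\intr\Omega$, we would therefore gain $c\epsilon$, which is impossible.

Finally, near a point of $\Sigma\setminus\Omega$, (1) and \eqref{eq:force} show that $\Sigma$ consists of segments whose directions sum to zero. Such a point is not extreme in the convex hull of $\Sigma$. So all extreme points lie in $\Omega$.
\end{proof}

\section{Topological stability}\label{sec:stability}

We assume \eqref{H} throughout this section. The \textit{pull} at a point $x\in\Sigma$ is
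\[
P(x)=\max_{|v|=1}\int_{V_x}(\Delta\cdot v)_+\,d\mu=\max_{0\le\theta\le1}\Big|\int_{V_x}\theta\Delta\,d\mu\Big| ,
\]
where $\theta$ ranges over measurable functions. It is the first-order gain from a short new branch at $x$. We will show that the pull is \emph{strictly} less than $\lambda$ away from the endpoints, whereas a limit of endpoints has pull at least $\lambda$.

\subsection{The cell of a corner}

A \textit{corner} is a point with exactly two branches, whose tangents satisfy $\tau_1\ne-\tau_2$. Every tangent $\tau$ at $x$ satisfies $(y-x)\cdot\tau\le0$ on $V_x$. So by Proposition \ref{prop:structure}(3), only endpoints and corners can have cells of positive measure.

\begin{lemma}[The cell of a corner has a flat face]\label{lem:face}
Let $0$ be a corner of a minimizer. Let $e$ be the unit vector in the span of $\tau_1,\tau_2$ with $e\perp\tau_1$ and $e\cdot\tau_2<0$. There is $\rho_0>0$ such that $\rho\omega\in V_0$ whenever $0\le\rho\le\rho_0$, $|\omega|=1$, $\omega\perp\tau_1$, and $|\omega-e|\le\rho_0$.
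\end{lemma}

\begin{proof}
Parametrize the start of the first branch by arclength as $\gamma$. Put $A_s=\Omega\cap\pi^{-1}(\gamma((0,s]))$ and $m=m(s)=\mu(A_s)$, which tends to zero with $s$. By \eqref{eq:force},
\begin{equation}\label{eq:bend}
\lambda(\gamma'(s+)-\tau_1)=-\int_{A_s}\Delta\,d\mu .
\end{equation}
Thus $|\gamma'(t\pm)-\tau_1|\le Cm$ for $0<t\le s$. If $\pi(y)=\gamma(t)$, then
\[
(y-\gamma(t))\cdot\gamma'(t+)\le0\le(y-\gamma(t))\cdot\gamma'(t-).
\]
It follows that $|y\cdot\tau_1|\le C(s+m)$ on $A_s$. As $s\to0$, all limit points of $A_s$ lie in $V_0\cap\tau_1^\perp$. On that set $y\cdot\tau_2\le0$, or equivalently $y\cdot e\ge0$. Hence $y\cdot e\ge-o(1)$ on $A_s$. Since $f$ is bounded, for all $\eta>0$ we get
\[
\mu(A_s\cap\{y\cdot e\le\eta\})\le C(\eta+o(1))(s+m),
\]
with $o(1)$ independent of $\eta$.

Fix $\eta$ so that the right side is at most $(s+m)/2$ for small $s$. Then $\Delta\cdot e\ge c$ on a subset of $A_s$ of measure at least $(m-s)/2$. The part of $A_s$ where $\Delta\cdot e<0$ lies in $\{y\cdot e\le s\}$, and so has measure $o(s+m)$. Consequently $\int_{A_s}\Delta\cdot e\,d\mu\ge cm-Cs$ for small $s$.

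For unit vectors $\omega\perp\tau_1$ close to $e$, this gives $\int_{A_s}\Delta\cdot\omega\,d\mu\ge-Cs$. By \eqref{eq:bend}, $\omega\cdot\gamma(s)\le Cs^2$. On the second branch, $\omega\cdot\sigma\le0$ near $0$, and the remainder of $\Sigma$ stays away from $0$. So $\omega\cdot\sigma\le C|\sigma|^2$ on all of $\Sigma$. This means that $\rho\omega\in V_0$ for $0\le\rho\le1/(2C)$.
\end{proof}

\subsection{A strict bound on the pull}

A new branch at a corner also attracts points from beyond the flat face. This gain is small compared with its length, but it exceeds the error \eqref{eq:log}. A related gain of fractional order is used in the plane in \cite{BS}.

\begin{proposition}[Only endpoints have critical pull]\label{prop:pull}
For a minimizer of positive length, $P(x)\le\lambda$ at every point, and $P(x)<\lambda$ unless $x$ is an endpoint.
\end{proposition}

\begin{proof}
Take $x=0$, let $v$ attain $P(0)$, and put $V^+=V_0\cap\{y\cdot v>0\}$. Apply \eqref{eq:var} to $\Sigma'=\Sigma\cup[0,\epsilon v]$, with $a=\epsilon$ and $w=\epsilon v1_{V^+}$. This gives $P(0)\le\lambda$.

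Suppose that equality holds and $0$ is not an endpoint. Then $\mu(V_0)>0$, so $0$ is a corner and lies in $\intr\Omega$. The two formulas for $P$ show that $\int_{V^+}\Delta\,d\mu=\lambda v$. Hence $v\cdot\tau_1<0$ and $v\cdot\tau_2<0$. Now
\[
v\cdot\tau_2=(\tau_1\cdot\tau_2)(v\cdot\tau_1)+(e\cdot\tau_2)(v\cdot e),
\]
and the first term on the right is positive. Therefore $v\cdot e>0$. By Lemma \ref{lem:face}, there is a closed $(d-1)$-dimensional ball $D\subseteq\tau_1^\perp\cap\intr\Omega$ such that $2z\in V_0$ and $z\cdot v>0$ for all $z\in D$. The set
\[
E=\{z+t\tau_1: z\in D,\ 0<t<\epsilon^{2/3}\}
\]
is disjoint from $V_0$, and $\mu(E)$ is comparable to $\epsilon^{2/3}$.

Let $y=z+t\tau_1\in E$ and $\sigma=\pi(y)$. Since $2z\in V_0$, we have $4z\cdot\sigma\le|\sigma|^2$, and so
\[
|\sigma|^2\le2y\cdot\sigma\le\tfrac12|\sigma|^2+2t|\sigma| .
\]
This yields $|\sigma|\le4t$ and $(y-\sigma)\cdot\sigma\le t^2$. In particular $u\ge c$ and $\Delta\cdot v\ge c$ on $E$ when $\epsilon$ is small.

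Keep $\Sigma'$, but redefine $w$ on $E$ as $\epsilon v-\pi$. There $w\cdot\Delta\ge c\epsilon-C\epsilon^{4/3}$ and $|w|^2\le C\epsilon^{4/3}$. So \eqref{eq:var} becomes
\[
\lambda\epsilon+c\epsilon^{5/3}\le\lambda\epsilon+O(\epsilon^2\log(1/\epsilon)),
\]
which is false for small $\epsilon$.
\end{proof}

\subsection{Convergence of trees}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
It suffices to find the homeomorphisms along a further subsequence of any given subsequence. By Lemma \ref{lem:compact}, $\Sigma\in\M(\mu,\ell)$, $\lambda_{\Sigma_k}\to\lambda>0$, and $\mu_k(\Sigma_k)\to0$. By \eqref{eq:noncut}, the mass projecting to each noncut point of $\Sigma_k$ is bounded below. So for large $k$ the $\Sigma_k$ are finite trees with boundedly many endpoints. We may assume they are all homeomorphic to one tree $T$, which has no vertices of degree two, and that their endpoints $x_k^i$ converge to points $x^i\in\Sigma$.

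We claim that the $x^i$ are distinct endpoints of $\Sigma$. Along a subsequence, the restrictions of $\mu_k$ to $\pi_k^{-1}(x_k^i)$ converge to measures $\theta_i\mu$. Here $\sum_i\theta_i\le1$, and $\theta_i$ vanishes off $V_{x^i}$. Passing to the limit in \eqref{eq:noncut} gives
\[
\lambda\le\Big|\int\theta_i\Delta\,d\mu\Big|\le P(x^i).
\]
By Proposition \ref{prop:pull}, $x^i$ is an endpoint and equality holds. Write $\int\theta_i\Delta\,d\mu=\lambda v_i$. Equality forces
\begin{equation}\label{eq:full}
\theta_i=1\quad\mu\text{-a.e. on }V_{x^i}\cap\{(y-x^i)\cdot v_i>0\}.
\end{equation}
If $\tau$ is the tangent at $x^i$, then $v_i\cdot\tau<0$. For every small $\rho>0$, the set in \eqref{eq:full} therefore contains a neighbourhood of $x^i-\rho\tau$, which lies in $\intr\Omega$. Since $\sum_i\theta_i\le1$, no two of the $x^i$ coincide. This proves the claim.

Choose homeomorphisms $\Gamma_k:T\to\Sigma_k$ with constant speed on each edge. Along a subsequence the edge lengths converge, and $\Gamma_k$ converges uniformly to a surjection $\Gamma:T\to\Sigma$. Let $T'$ be the metric tree with the limiting edge lengths, in which the edges of length zero are contracted. Its length is at most $\ell=\Hh(\Sigma)$, and $\Gamma$ induces a $1$-Lipschitz surjection $T'\to\Sigma$. This map is injective. Otherwise some arc of $T'$ would map to a closed path in the tree $\Sigma$. Such a path covers all but finitely many points of its image at least twice, which would give $\Hh(\Sigma)<\ell$. So $T'$ is homeomorphic to $\Sigma$.

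It remains to show that no edge was contracted. Let $Z$ be a component of the union of the contracted edges. Suppose it contains $q$ endpoints and $b$ branching vertices of $T$, and that its image has $m$ branches. Counting edges gives $q+m\ge b+2$, and clearly $q+b\ge2$. If $q\ge1$, the claim gives $q=m=1$, so $b=0$, a contradiction. If $q=0$, then $m\ge4$, contradicting Proposition \ref{prop:structure}(3). Hence $\Gamma$ is a homeomorphism, and the maps $\Gamma_k\circ\Gamma^{-1}$ are as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jumps}]
Let $q$ be the number of endpoints of the first minimizer. Consider the budgets in $[\ell_1,\ell_2]$ having a minimizer with exactly $q$ endpoints, and those having a minimizer with a different number. By Lemma \ref{lem:compact} and Theorem \ref{thm:stability}, both sets are closed. They are nonempty and cover the interval, so they intersect.

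For the last assertion, it now suffices to show that all minimizers of small budget are arcs. Suppose that $\ell_k\to0$ and that $\Sigma_k\in\M(\mu,\ell_k)$ has at least three endpoints. We may assume $\Sigma_k\to\{x\}\in\M(\mu,0)$. The field $\Delta$ of $\{x\}$ has integral zero, so $x\in\intr\Omega$. Let $P>0$ be the pull of $\{x\}$, and choose $x_k\in\Sigma_k$. Two applications of \eqref{eq:taylor} give
\[
\J(\{x_k\})\le\J(\Sigma_k)+\lambda_{\Sigma_k}\ell_k+o(\ell_k),\qquad \J(\Sigma_k)\le\J(\{x\})-P\ell_k+o(\ell_k).
\]
The first uses $w=x_k-\pi_k$, and the second compares $\Sigma_k$ with a segment starting at $x$. Hence $\liminf\lambda_{\Sigma_k}\ge P$. Since $\mu(\Sigma_k)=0$, we can pass to the limit in \eqref{eq:noncut} as before. We obtain \eqref{eq:full} for three indices, now with $V_x=\R^d$. But among three open half-spaces whose boundaries contain $x$, two overlap near $x$. This contradicts $\sum_i\theta_i\le1$.
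\end{proof}

\begin{remark}
Branching does occur under \eqref{H}, for all $d$ and $p$. Let smooth positive densities converge weakly to the sum of the Dirac masses at the vertices of a unit equilateral triangle, and take $\ell=\sqrt3$, the length of its Steiner tree. Every limit of minimizers contains the three vertices, while a path through them has length at least $2$. So the minimizers are eventually not arcs. By Theorem \ref{thm:jumps}, the identity $n=N$ fails for these densities.
\end{remark}

\section{Hidden lengths}\label{sec:hidden}

We first relate hidden lengths to multipliers. We then use this relation to prove Theorems \ref{thm:unique} and \ref{thm:uniform}.

\subsection{A criterion for a length to be hidden}

For a density $f$, write $\M(f,\ell)$, $j_f$, and $n_f$ for the objects associated with $f\,dy$. For $g\in C(\Omega)$, put $\langle g,\Sigma\rangle=\int_\Omega g\,u_\Sigma^p\,dy$. Let $\Sigma\in\M(f,\ell)$. Using the competitor $(1+a/\ell)\Sigma$ in \eqref{eq:taylor}, we find for small $g$ and $a$ that
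\begin{equation}\label{eq:super}
j_{f+g}(\ell+a)\le j_f(\ell)+\langle g,\Sigma\rangle-\lambda_\Sigma a+C|a|\big(\|g\|_\infty+|a|\log(1/|a|)\big).
\end{equation}
The constant is locally uniform in $(f,\ell)$. In particular, $j$ is locally Lipschitz on $X\times(0,\infty)$.

\begin{lemma}[Criterion for hidden lengths]\label{lem:hidden}
Among measures satisfying \eqref{H}, the condition that $\ell$ is hidden for $\mu$ is open in $(\mu,\ell)$. It holds whenever two members of $\M(\mu,\ell)$ have different multipliers. For fixed $\mu$, the latter happens for at most countably many $\ell$.
\end{lemma}

\begin{proof}
Minimizers use their whole budget, so $j$ is strictly decreasing. It also follows that $\ell$ is not hidden exactly when it minimizes $\ell'\mapsto j(\ell')+\Lambda\ell'$ on $[0,\infty)$ for some $\Lambda>0$. Thus $\ell$ is hidden exactly when $(\ell,j(\ell))$ lies strictly above a chord of the graph of $j$. This condition is open by Lemma \ref{lem:compact}.

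If $\ell$ is not hidden, then \eqref{eq:super} with $g=0$ and both signs of $a$ shows that every multiplier equals $\Lambda$. Finally, if a rational number $q$ lies strictly between two multipliers at $\ell$, then $\ell$ is a strict local maximum of $j(\ell')+q\ell'$. A function has at most countably many strict local maxima.
\end{proof}

\subsection{Generic uniqueness}

A vector $\zeta$ is a \textit{supergradient} of a function $G$ at $z$ if $G(z')\le G(z)+\zeta\cdot(z'-z)+o(|z'-z|)$. The next lemma is an elementary relative of the results of \cite{ELR, Za} on the singularities of convex sets and functions.

\begin{lemma}[A Sard-type lemma]\label{lem:sard}
Let $G(t,\ell)$ be a real function on an open subset of $\R^2$. Let $Z$ be the set of points at which $G$ has two distinct supergradients with equal second coordinates. Then the projection of $Z$ to the $t$-axis is Lebesgue null.
\end{lemma}

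\begin{proof}
At each $z\in Z$, choose supergradients $(\alpha,\gamma)$ and $(\beta,\gamma)$, and an integer $k\geq1$ with $\alpha-\beta\ge1/k$. Fix $\epsilon\in(0,1)$ and write $\epsilon'=\epsilon/(10k)$. Divide $Z$ into countably many pieces such that, on each piece, $k$ is constant, $\alpha,\beta,\gamma$ oscillate by at most $\epsilon'$, and the supergradient inequalities hold between any two points with error at most $\epsilon'|z-z'|$.

Let $z=(t,\ell)$ and $z'=(t',\ell')$ lie in one piece, with $t'\le t$. Adding the inequality for $(\alpha,\gamma)$ at $z$ to the one for $(\beta,\gamma)$ at $z'$ gives $(1/k-\epsilon')|t-t'|\le3\epsilon'|z-z'|$. Hence $|t-t'|\le\epsilon|\ell-\ell'|$. So $Z$ is covered by countably many graphs $t=h_i^\epsilon(\ell)$ of $\epsilon$-Lipschitz functions on $\R$.

Fix one function $h$ from the cover with $\epsilon=\frac12$, and a bounded interval $I$. For any $\epsilon$, replace the Borel sets $I\cap\{h=h_i^\epsilon\}$ by disjoint Borel subsets $I_i$ with the same union. The part of $Z$ on the graph of $h|_I$ projects into $\bigcup_ih(I_i)$, which has measure at most $\epsilon\sum_i|I_i|\le\epsilon|I|$. Let $\epsilon\to0$, and take a countable union over $h$ and $I$.
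\end{proof}

To apply the lemma near $f\in X$, choose $g_1,g_2,\ldots\in C(\Omega)$ with dense linear span and with $\sum_i\|g_i\|_\infty$ as small as we please. Put
\begin{equation}\label{eq:cube}
f_t=f+\sum_{i\ge1}t_ig_i,\qquad t\in(-1,1)^{\mathbb N},
\end{equation}
and give the parameters the product of the uniform probability measures.

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Let $\mathcal N$ be the set of $f\in X$ having two distinct minimizers with the same budget and the same multiplier. If we require the budget to lie in $[1/k,k]$ and the two minimizers to be at Hausdorff distance at least $1/k$, we get a closed set by Lemma \ref{lem:compact}. So $\mathcal N$ is an $F_\sigma$ set. By Lemma \ref{lem:hidden}, it suffices to show that its complement is dense.

Consider the family \eqref{eq:cube}. Minimizers lie in $\Omega$, so two distinct minimizers are distinguished by some $\langle g_i,\cdot\rangle$. Let $\mathcal N_i$ be the $F_\sigma$ set of those $t$ for which $f_t$ has two minimizers with equal budgets and multipliers that are distinguished by $g_i$. Fix all coordinates except $t_i$. By \eqref{eq:super}, every minimizer gives a supergradient $(\langle g_i,\Sigma\rangle,-\lambda_\Sigma)$ of $G(t_i,\ell)=j_{f_t}(\ell)$. By Lemma \ref{lem:sard} and Fubini's theorem, $\mathcal N_i$ is null. Hence $f_t\notin\mathcal N$ for almost every $t$.
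\end{proof}

\subsection{Uniform measures on convex bodies}

Short minimizers are close to segments. We choose a body for which two directions tie to first order, but have different multipliers at the next order.

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
For $|s|\le1$ and $v\in\mathbb S^{d-1}$, put
\[
W_s(v)=-v_1^2v_2^4-\sum_{i\ge3}v_i^2+s(v_1^2-v_2^2).
\]
The maximizers of $W_s$ are $\pm e_1$ for $s>0$, $\pm e_2$ for $s<0$, and all four of these points for $s=0$. The cosine transform multiplies the spherical harmonics of each even degree by a nonzero constant \cite[Section 3.4]{Gr}. So there is an even polynomial $\psi_s$, affine in $s$, with $\int_{\mathbb S^{d-1}}|\omega\cdot v|\psi_s(\omega)\,d\omega=W_s(v)$.

For small $\epsilon>0$, the body $\Omega^s$ with radial function $(1+\epsilon\psi_s)^{1/d}$ is smooth, symmetric, convex, and close to the ball. Equip it with Lebesgue measure. Write $\hat y=y/|y|$, and let $\Pi_y$ be the orthogonal projection onto $y^\perp$. Define
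\[
m_s(v)=\frac12\int_{\Omega^s}|\hat y\cdot v|\,dy=\mathrm{const}+\frac{\epsilon}{2d}W_s(v),\qquad b(v)=\int_{\Omega^0}\frac{|\Pi_yv|^2}{|y|}\,dy .
\]
In polar coordinates, $b(e_1)-b(e_2)=\frac\epsilon d\int(\omega_2^2-\omega_1^2)\psi_0\,d\omega+O(\epsilon^2)$. The last integral is a nonzero multiple of
\[
\int(\omega_2^2-\omega_1^2)W_0\,d\omega=-\frac12\int\omega_1^2\omega_2^2(\omega_2^2-\omega_1^2)^2\,d\omega\ne0 .
\]
Fix $\epsilon$ small enough that $b(e_1)\ne b(e_2)$.

Let $\ell_k\to0$ and $s_k\to s$, and let $\Sigma_k$ be corresponding minimizers. The origin is the unique optimal point, so $\Sigma_k\to\{0\}$. Choose $x_k\in\Sigma_k$, and let $K\in\mathcal S_1$ be a limit of $(\Sigma_k-x_k)/\ell_k$, with support function $h_K$. By dominated convergence,
\[
\J(\{x_k\})-\J(\Sigma_k)=\ell_k\int_{\Omega^s}h_K(\hat y)\,dy+o(\ell_k).
\]
Comparison with segments through the origin shows that this integral is at least $\max m_s$. On the other hand, with $\tau$ the tangent to $K$, the area formula gives
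\begin{equation}\label{eq:width}
h_K(\omega)+h_K(-\omega)\le\int_\R\#(K\cap\{x\cdot\omega=t\})\,dt=\int_K|\tau\cdot\omega|\,d\Hh .
\end{equation}
By symmetry, the same integral is therefore at most $\int_Km_s(\tau)\,d\Hh\le\max m_s$. So equality holds throughout. If $K$ contained an arc that is not straight, an open set of hyperplanes would meet it twice, making \eqref{eq:width} strict. Hence $K$ is a unit segment parallel to a maximizer $e$ of $W_s$.

Consequently there are points $c_k\to0$ such that $(\pi_k(y)-c_k)/\ell_k$ is bounded and tends to $\frac12\operatorname{sgn}(y\cdot e)e$ for a.e. $y$. We have $|\Delta_k-\hat y|\le2|\pi_k|/|y|$, and for fixed $y\neq0$,
\[
\Delta_k-\hat y=-\Pi_y\pi_k/|y|+O(|\pi_k|^2).
\]
Divide the identity $\int_{\Omega^{s_k}}(\Delta_k-\hat y)\,dy=0$ by $|c_k|+\ell_k$ and use dominated convergence. The term containing $\operatorname{sgn}(y\cdot e)$ is odd, and the matrix $\int_{\Omega^s}\Pi_y|y|^{-1}dy$ is positive definite. Hence $c_k=o(\ell_k)$. When $s=0$, dominated convergence now gives
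\begin{equation}\label{eq:second}
\J(\{0\})-j(\ell_k)-\lambda_{\Sigma_k}\ell_k=\frac12\int_{\Omega^{s_k}}|y|\,|\Delta_k-\hat y|^2\,dy=\frac{\ell_k^2}8b(e)+o(\ell_k^2).
\end{equation}

For small $\ell$ and all $|s|\le1$, every rescaled minimizer is thus close to a segment parallel to $e_1$ or to $e_2$. Only the first type occurs at $s=1$, and only the second at $s=-1$. By Lemma \ref{lem:compact} and connectedness, both types occur at some $s_\ell$, and necessarily $s_\ell\to0$ as $\ell\to0$. By \eqref{eq:second}, their multipliers differ when $\ell$ is small. Lemma \ref{lem:hidden} completes the proof.
\end{proof}

\section{Generic inequivalence}\label{sec:generic}

In this section $p=1$. In the plane, we force many branches by a small perturbation of the density, and then apply the previous sections. That construction uses the asymptotic optimality of parallel lines \cite{MT}. For $d\ge3$ we give a different argument, which needs no knowledge of the optimal pattern.

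\subsection{Forcing branches in the plane}

We perturb the density so that it favours a pattern of stripes with dislocations. A loop around a dislocation crosses an odd number of stripes, so it must enclose a vertex of the minimizer.

\begin{proposition}[Quadratically many endpoints]\label{prop:many}
Let $d=2$, and let $U\subseteq X$ be open and nonempty. There is $c>0$ such that $n_f(\ell)\ge c\ell^2$ for pairs $(f,\ell)$ with $f\in U$ and $\ell$ arbitrarily large.
\end{proposition}

\begin{proof}
Choose $f_0\in U$ which is constant on a closed square $Q\subseteq\intr\Omega$. Multiplying all densities by a constant, we may assume $f_0=1$ on $Q$. We will fix a small $\delta>0$, then a small $\eta>0$, then a large integer $K$, and finally let an integer $M\ge K$ tend to infinity. Dilate the plane so that $Q$ has side $R=4KM$, keeping the values of the densities, and divide $Q$ into $M^2$ blocks of side $4K$. Until the last paragraph, constants do not depend on $\delta,\eta,K,M$.

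\textit{Step 1: the pattern.} In the block $[-2K,2K]^2$, with coordinates $(s,t)$, let
\[
\varphi_k(s)=2k-1+(1-k/K)\min\{1,s_+/k\},\qquad1\le k\le K .
\]
The \textit{stripes} are the graphs of $\pm\varphi_k$ and the segment $[0,2K]\times\{0\}$. Extend them to all blocks by reflection. Let $\Gamma$ be the union of the stripes in $Q$ and, in each block, a copy of the link $\{0\}\times[0,1]$. Then $\Gamma\cup\partial Q$ is connected. Let $D$ be the vertical distance to the stripes.

The vertical gaps $h$ between consecutive stripes lie in $[1,2]$. The gap just below $\varphi_k$ satisfies $|h-2|\le\frac1K+\frac1k1_{\{0<s<k\}}$, and $|\varphi_k'|\le\frac1k1_{\{0<s<k\}}$. On a vertical line, a gap contributes $h^2/4$ to the integral of $D$, and there is one stripe per gap. Since $h^2/4+1=h+(h/2-1)^2$ and $\sqrt{1+x^2}\le1+x^2$, summation gives
\begin{equation}\label{eq:pattern}
\int_QD+\Hh(\Gamma)\le|Q|+CM^2\log K .
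\end{equation}

On a gap $t_0<t<t_0+h$, put $w=\chi\sin^3(2\pi(t-t_0)/h)$. Here $\chi$ is a smooth cutoff with $0\le\chi\le1$ and bounded gradient. It vanishes outside $Q$ and within distance $2$ of the centres of the blocks. It equals $1$ at the points of $Q$ at distance at least $3$ from $\partial Q$ and from these centres. Then $\partial_tw$ is continuous and uniformly bounded, and $w\,\partial_tD=|w|$ a.e. Put $f=f_0+\delta\,\partial_tw$. We fix $\delta$ so small that $f_0/2\le f\le2f_0$ and that $f$ belongs to $U$ once the dilation is undone.

\textit{Step 2: an energy estimate.} Let $\Sigma$ minimize \eqref{eq:soft} for $f$, with $\Lambda=1$. Joining a point $y\in\Omega$ to $\Sigma$ costs $u(y)$ and gains at least $cu(y)^3$. So $u\le C_0$ on $\Omega$, and in particular $\Sigma$ meets $\partial Q$. Comparison with $(\Sigma\setminus Q)\cup\partial Q\cup\Gamma$ gives
\[
\int_Qfu+\Hh(\Sigma\cap Q)\le\int_QfD+\Hh(\Gamma)+4R .
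\]
The set $S=(\Sigma\cap Q)\cup\partial Q$ is connected, and $u\ge u_S$ on $Q$. By \eqref{eq:tube},
\[
\int_Qu\ge|Q|-\int(1-u_S)_+\ge|Q|-\Hh(\Sigma\cap Q)-4R-\frac{\omega_2}{3} .
\]
Combining these with \eqref{eq:pattern}, integrating by parts, and using $R\le4M^2$, we obtain
\[
\delta\int_Q(|w|-w\,\partial_tu)=\delta\int_Q(u-D)\,\partial_tw\le CM^2\log K .
\]
The integrand on the left is nonnegative. So in at least half of the blocks its integral is at most $C\delta^{-1}\log K$. Fix such a block.

\textit{Step 3: a loop along which $\Sigma$ follows the stripes.} For integers $K/4\le i\le K/2$, let $J_i$ be the boundary of $\{|s|<2i,\ |t|<\varphi_i(s)+1\}$. It crosses $2i$ stripes on the left and $2i+1$ on the right, and the stripes are horizontal near these crossings. The $10$-neighbourhoods of the $J_i$ have bounded overlap. So on the neighbourhood of one of them, say $J$, the integral of $|w|-w\,\partial_tu$ is at most $C\log K/(\delta K)$.

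We claim that, if $K$ is large, then $|u-D|\le\eta$ within distance $5$ of $J$. Otherwise, take a sequence of counterexamples with $K\to\infty$, translated so that the offending point of $J$ is the origin. Near $J$, the gaps are $2+O(1/K)$ and the slopes are $O(1/K)$. So along a subsequence, $D$ converges on $B_{10}$ to the distance $D_\infty$ from a family of horizontal lines with spacing $2$. Also $u$ converges to the distance $u_\infty$ from some closed set. The integral bound gives $\partial_tu_\infty=\partial_tD_\infty=\pm1$ a.e. on $B_{10}$. As $u_\infty$ is $1$-Lipschitz, $u_\infty-D_\infty$ is constant there. A distance function has no positive local minimum, so the constant is zero. This contradiction proves the claim.

\textit{Step 4: parity.} Let $z$ be a point where $J$ crosses a stripe, and put $H=z+[-1,1]\times[-2\eta,2\eta]$. By Step 3, $\Sigma$ meets the interior of $H$ and misses its horizontal sides. Replace $\Sigma\cap H$ by the two vertical sides of $H$ and its horizontal midline. This preserves connectedness. It increases $u$ by at most $2\eta$, and only within distance $C_0$ of $H$. Hence $\Hh(\Sigma\cap H)\le2+C\eta$.

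It follows that the vertical chords of $H$ meeting $\Sigma$ at least twice have abscissas in a set of measure at most $1+C\eta$. If two chords miss $\Sigma$, then by connectedness so does the rectangle between them. Since $u\le\eta$ on the midline, these chords are at most $2\eta$ apart. So for small $\eta$, a set of chords of positive measure meets $\Sigma$ exactly once. Discard the countably many chords through a vertex of $\Sigma$, or through a strict local extremum of $s$ along an edge. Any remaining chord is crossed by $\Sigma$ from one side to the other.

Reroute $J$ through such a chord near each $z$, staying within $z+[-1,1]\times[-\frac12,\frac12]$. By Step 3, the resulting Jordan curve meets $\Sigma$ only at these crossings, and their number is odd. An edge with both ends outside the curve crosses it an even number of times. So the curve encloses an endpoint or a triple junction of $\Sigma$.

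\textit{Conclusion.} The tree $\Sigma$ has at least $M^2/2$ vertices, and hence at least $M^2/4$ endpoints. Every minimizer with budget $\Hh(\Sigma)$ also minimizes \eqref{eq:soft}, so the same bound holds for all of them. Comparison with a unit grid gives $\Hh(\Sigma)\le CR^2$. After undoing the dilation, the length therefore satisfies $\ell\le CKM$. Moreover $u\le C/R$ on $\Omega$, so \eqref{eq:tube} shows that $\ell\to\infty$ as $M\to\infty$. Since $K$ is fixed, $n_f(\ell)\ge c\ell^2$.
\end{proof}

\subsection{Coexisting minimizers in higher dimensions}

We first produce nonuniqueness by choosing the worst density in a small convex family. If the minimizer for that density were unique, one of its translates would be better.

\begin{lemma}[Nonuniqueness is dense]\label{lem:nonunique}
Let $U\subseteq X$ be open and nonempty. For every large $\ell$, there is $f\in U$ such that $\M(f,\ell)$ has more than one element.
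\end{lemma}

\begin{proof}
Choose a Lipschitz $f_0\in U$ and $\delta>0$ such that $\|g\|_\infty\le2^d\delta$ implies $f_0+g\in U$ and $|g|\le f_0/2$. Put $r=\ell^{-1/(d-1)}$. Comparison with a grid shows that every minimizer for such a density satisfies $\int_\Omega u\le Cr$. As $u$ is $1$-Lipschitz, $\sup_\Omega u\to0$ uniformly as $\ell\to\infty$.

By \eqref{eq:tube}, we can fix $c_0<\frac12$ such that $\rho=c_0r$ satisfies $|\{u\le5\rho\}|\le|\Omega|/4$. Let $\mathcal Q$ consist of the cubes of a grid of side $Kr$ whose $\rho$-neighbourhoods lie in $\Omega$. The mean of $u$ on a cube missing $\Sigma$ is at least $cKr$. So for a fixed large $K$, these cubes have total volume at most $|\Omega|/4$. Hence, for large $\ell$, cubes in $\mathcal Q$ of total volume at least $|\Omega|/4$ contain both a point of $\Sigma$ and a point where $u>5\rho$.

Put $\chi_a(y)=(1-|y-a|/\rho)_+$. Let $\mathcal G$ be the closed convex hull of the functions
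\[
\delta\sum_{Q\in\mathcal Q}(\chi_{a_Q}-\chi_{b_Q}),\qquad a_Q,b_Q\in Q .
\]
It is compact in $C(\Omega)$, and its members have norm at most $2^d\delta$. By the previous paragraph, each of the minimizers under discussion satisfies $\max_{g\in\mathcal G}\langle g,\Sigma\rangle\ge cr$.

Let $g^*$ maximize $j_{f_0+g}(\ell)$ over $\mathcal G$, put $f=f_0+g^*$, and suppose $\M(f,\ell)=\{\Sigma\}$. By the envelope theorem, the derivative of $j$ at $f$ in the direction $g-g^*$ is $\langle g-g^*,\Sigma\rangle$. This is nonpositive for $g\in\mathcal G$, so $\langle g^*,\Sigma\rangle\ge cr$.

Extend the densities by zero, and let $\zeta$ be a standard even mollifier of radius $Ar$, where $A\ge K$. Translates of $\Sigma$ are admissible, so $\int fu\le\int(f*\zeta)u$. Therefore
\[
cr\le\int g^*u\le\int(g^**\zeta)\,u+\int(f_0*\zeta-f_0)\,u .
\]
Each $(\chi_{a_Q}-\chi_{b_Q})*\zeta$ is bounded by $CA^{-d-1}$, and at most $CA^d$ of them are nonzero at any point. So $|g^**\zeta|\le C/A$. The integral of $u$ over the $Ar$-neighbourhood of $\Omega$ is at most $Cr+o(r)$ for fixed $A$. Thus the first term is at most $Cr/A+o(r)$. The extension of $f_0$ has bounded variation, so the second term is at most $CAr(\sup_\Omega u+Ar)=o(r)$. Choosing first $A$ and then $\ell$ large gives a contradiction.
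\end{proof}

The minimizers just found might form a connected family. We next separate them by a further perturbation.

\begin{definition}[Splitting]
A function $g_0\in C(\Omega)$ \textit{splits} $(f,\ell)$ if, for some $b\in\R$, the function $\langle g_0,\cdot\rangle-b$ takes both signs on $\M(f,\ell)$ and does not vanish there.
\end{definition}

\begin{lemma}[Nonuniqueness can be split]\label{lem:split}
Let $d\ge3$ and $f\in X$, and suppose $\M(f,\ell)$ has more than one element. Then there are $f'\in X$ arbitrarily close to $f$ such that $(f',\ell)$ is split by some function.
\end{lemma}

\begin{proof}
Write $\M=\M(f,\ell)$, and take distinct $\Sigma,\Sigma'\in\M$. No $\Sigma''\in\M$ contains $(\Sigma\cup\Sigma')\cap\intr\Omega$. Indeed, by Proposition \ref{prop:structure}(4) it would satisfy $u_{\Sigma''}\le\min\{u_\Sigma,u_{\Sigma'}\}$ on $\Omega$, and equality of the costs would force $\Sigma=\Sigma'$. By compactness, some finite subset of $(\Sigma\cup\Sigma')\cap\intr\Omega$ is contained in no member of $\M$. A minimal such subset has at least two points. Write it as a disjoint union $Y\cup\{x_1,x_2\}$.

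Let $\M'$ be the compact family of members of $\M$ containing $Y$. By minimality, there are $\Sigma_i\in\M'$ with $x_i\in\Sigma_i$. There is also $\kappa>0$ such that
\begin{equation}\label{eq:exclusive}
u_S(x_1)+u_S(x_2)>4\kappa\qquad\text{for all }S\in\M'.
\end{equation}
After moving $x_i$ slightly along $\Sigma_i$, we may assume that it has exactly two branches there, with opposite tangents. Choose a unit normal $\nu_i$ to $\Sigma_i$ at $x_i$. Since $d\ge3$ and $\Sigma_1$ contains no circle, we can arrange that $x_2+u_{\Sigma_1}(x_2)\nu_2\notin\Sigma_1$. For small $h>0$, define
\[
\Psi_i(S)=\frac{u_S(x_i+h\nu_i)+u_S(x_i-h\nu_i)-2u_S(x_i)}{2h}\in[-1,1].
\]
If $u_S(x_i)\ge\kappa$, comparison with the distance to a closest point gives $\Psi_i(S)\le h/(2\kappa)$. As $h\to0$, we have $\Psi_i(\Sigma_i)\to1$. By the choice of $\nu_2$, the derivative of $u_{\Sigma_1}$ at $x_2$ in the direction $\nu_2$ exceeds $-1$. So $\Psi_2(\Sigma_1)\to-1+\alpha$ for some $\alpha>0$.

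For $\theta\in[0,1]$, let $\Phi_\theta=\theta\Psi_1+(1-\theta)\Psi_2$. Testing with $\Sigma_1$ and $\Sigma_2$ gives
\[
\max_{\M'}\Phi_\theta\ge\max\{2\theta-1+(1-\theta)\alpha,\ 1-2\theta\}-o(1)\ge c>0,
\]
uniformly in $\theta$. Fix $h$ small. Then each maximizer $S$ has $u_S(x_1)<\kappa$ or $u_S(x_2)<\kappa$. The first alternative holds when $\theta=1$, and the second when $\theta=0$. By \eqref{eq:exclusive}, the quantity $q(S)=u_S(x_1)-u_S(x_2)$ satisfies, on all maximizers,
\begin{equation}\label{eq:star}
|q|>2\kappa\ \text{ for every }\theta,\qquad q>0\ \text{ for }\theta=0,\qquad q<0\ \text{ for }\theta=1 .
\end{equation}

We transfer \eqref{eq:star} to actual minimizers by three compactness arguments, each uniform in $\theta\in[0,1]$. First, it holds for the maximizers over all of $\M$ of $\Phi_\theta(S)-A\sum_{x\in Y}u_S(x)$, once $A$ is large. Second, it persists when the point evaluations in this functional are replaced by averages against sufficiently narrow continuous bumps. The functional then has the form $-\langle g_\theta',S\rangle$, with $g_\theta'\in C(\Omega)$ affine in $\theta$. Third, \eqref{eq:star} holds on $\M(f+\epsilon g_\theta',\ell)$ for all small $\epsilon>0$. Indeed, as $\epsilon\to0$, limits of these minimizers belong to $\M$ and minimize $\langle g_\theta',\cdot\rangle$ there.

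The values of $\theta$ admitting a minimizer with $q>0$, and those admitting one with $q<0$, form two nonempty closed sets covering $[0,1]$. Take $\theta$ in both, and let $f'=f+\epsilon g_\theta'$. A difference $g_0$ of two narrow bumps satisfies $|\langle g_0,S\rangle-q(S)|<\kappa$ for all $S$, and so splits $(f',\ell)$.
\end{proof}

\subsection{Splitting forces hidden lengths}

If no length were hidden, a tie between two separated minimizers could never be broken by increasing $\ell$. We show that this leads to a contradiction.

\begin{proposition}[Propagation of ties]\label{prop:propagate}
Let $U\subseteq X$ be open and $L>0$. Suppose that no $f\in U$ has a hidden length greater than $L$. Then no pair in $U\times(L,\infty)$ is split by any function.
\end{proposition}

\begin{proof}
By Lemmas \ref{lem:hidden} and \ref{lem:compact}, all members of $\M(f,\ell)$ have the same multiplier $\lambda(f,\ell)$, which is continuous on $U\times(L,\infty)$.

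\textit{Step 1: ties persist locally.} Suppose $g_0$ splits $(f_0,\ell_0)\in U\times(L,\infty)$ at the level $b$. We claim that there is a Lipschitz function $T$ near $f_0$, with $T(f_0)=0$, such that $g_0$ splits $(f+T(f)g_0,\ell)$ for all $(f,\ell)$ near $(f_0,\ell_0)$.

By compactness, $|\langle g_0,\Sigma\rangle-b|\ge\kappa>0$ for all minimizers with data near $(f_0,\ell_0)$. Consider, for small $|s|$, the concave function
\[
s\longmapsto j_{f+sg_0}(\ell)-bs .
\]
By the envelope theorem, its right and left derivatives are the minimum and maximum of $\langle g_0,\cdot\rangle-b$ on $\M(f+sg_0,\ell)$. For the data $(f_0,\ell_0)$ it has a strict maximum at $0$. For nearby data it therefore has a maximum at some $T(f,\ell)$ near $0$. At that point $g_0$ splits, and the function decreases at rate at least $\kappa$ on both sides. Since $j$ is locally Lipschitz, so is $T$.

Now fix $f$, and take nearby budgets with $T(f,\ell)\ge T(f,\ell')$. At the first of the two split pairs, choose a minimizer with $\langle g_0,\cdot\rangle>b$. At the second, choose one with $\langle g_0,\cdot\rangle<b$. Let $\lambda,\lambda'$ be their multipliers. Adding the two instances of \eqref{eq:super} gives
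\[
2\kappa\,|T(f,\ell)-T(f,\ell')|\le|\lambda-\lambda'|\,|\ell-\ell'|+o(|\ell-\ell'|)=o(|\ell-\ell'|).
\]
So $T$ is independent of $\ell$, which proves the claim.

\textit{Step 2: a density with only one kind of tie.} Take a family $f_t$ as in \eqref{eq:cube}, centred at $f_0$ and so small that $h_t=f_t+T(f_t)g_0$ is defined and lies in $U$. Fix $i$ and all coordinates except $t_i$. For almost every $t_i$, the derivative $T_i=\partial_{t_i}T(f_t)$ exists. For such $t_i$ and any $\ell>L$, each $\Sigma\in\M(h_t,\ell)$ gives a supergradient
\[
\big(\langle g_i+T_ig_0,\Sigma\rangle,\ -\lambda(h_t,\ell)\big)
\]
of the function $(t_i,\ell)\mapsto j_{h_t}(\ell)$. By Lemma \ref{lem:sard}, for almost every $t_i$,
\begin{equation}\label{eq:constant}
\langle g_i+T_ig_0,\cdot\rangle\ \text{ is constant on }\M(h_t,\ell)\text{ for every }\ell>L .
\end{equation}
The set of $t$ where this fails is Borel, because $T_i$ is Borel and failure is an $F_\sigma$ condition on the pair $(t,T_i)$. By Fubini's theorem, we can fix $t$ such that \eqref{eq:constant} holds for all $i$. Write $h=h_t$, and let
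\[
E=\Big\{v\in C(\Omega):\int_\Omega(g_i+T_ig_0)\,v=0\text{ for all }i\ge1\Big\}.
\]
The $g_i$ have dense span, so $v\mapsto\int g_0v$ is injective on $E$. Hence $\dim E\le1$. By \eqref{eq:constant}, $E$ contains $u_\Sigma-u_{\Sigma'}$ whenever $\Sigma,\Sigma'\in\M(h,\ell)$ and $\ell>L$. Since $(h,\ell_0)$ is split, $E$ is spanned by one such difference $v_0$, which is Lipschitz.

\textit{Step 3: the tie cannot end.} Distinct minimizers satisfy $\Lip(u_\Sigma-u_{\Sigma'})\ge1$ on $\Omega$. To see this, suppose that $x\in\Sigma\setminus\Sigma'$, and let $x'$ be a closest point of $\Sigma'$. The difference equals $-|x-x'|$ at $x$ and is nonnegative at $x'$. It follows that, for all $\ell>L$ and all distinct $\Sigma,\Sigma'\in\M(h,\ell)$,
\begin{equation}\label{eq:separated}
|\langle g_0,\Sigma\rangle-\langle g_0,\Sigma'\rangle|\ge\frac{|\int g_0v_0|}{\Lip v_0}>0 .
\end{equation}
Let $I$ be the set of $\ell>L$ for which $\M(h,\ell)$ has more than one element. It contains $\ell_0$. It is closed in $(L,\infty)$ by \eqref{eq:separated} and compactness. By \eqref{eq:separated}, $g_0$ splits $(h,\ell)$ for each $\ell\in I$, so $I$ is open by Step 1. Therefore $I=(L,\infty)$. But $|\langle g_0,\Sigma\rangle|\le Cj_h(\ell)\to0$ as $\ell\to\infty$, contradicting \eqref{eq:separated}.
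\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with (2). By Lemma \ref{lem:compact} and Theorem \ref{thm:stability}, $n_f(\ell)$ is lower semicontinuous in $f$. So for each integer $L\ge1$, the set
\[
\{f\in X: n_f(\ell)>\ell^{2-1/L}\text{ for some }\ell>L\}
\]
is open. It is dense by Proposition \ref{prop:many}. A density in all of these sets satisfies the stated bound on the limit superior. In particular, $n_f$ is unbounded on every half-line, and Theorem \ref{thm:jumps} gives arbitrarily large $\ell$ with $n(\ell)<N(\ell)$.

For (1), let $X_L$ be the set of $f\in X$ with a hidden length greater than $L$. It is open by Lemma \ref{lem:hidden}. When $d=2$, it is dense by (2) and Theorem \ref{thm:unique}. When $d\ge3$, suppose that it misses a nonempty open set $U$. Lemmas \ref{lem:nonunique} and \ref{lem:split} produce a split pair in $U\times(L,\infty)$, which contradicts Proposition \ref{prop:propagate}. So $X_L$ is open and dense in every dimension.

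For $f\in\bigcap_{L\in\mathbb N}X_L$, the hidden lengths form an unbounded open set. Its complement is also unbounded, because the length of a minimizer of \eqref{eq:soft} tends to infinity as $\Lambda\to0$. So the set of hidden lengths has infinitely many components.
\end{proof}

\end{document}
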